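# The sum rule for proto-derivatives of maximal monotone maps can fail at every point

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether the qualification conditions in sum rules for contingent derivatives are needed at typical points. Given any Lipschitz, strongly monotone map $M$ on $\mathbb R^m$, we construct a continuous monotone map $F$ on $\mathbb R^{2m+1}$ whose graph is a $C^1$ manifold. The sum of $F$ and the normal cone map of the subspace $\mathbb R^m$ reproduces $M$, but at every point the sum rule returns zero in place of the derivative of $M$.

In the opposite direction, consider two proto-differentiable maximal monotone maps on $\mathbb R^n$ whose sum is maximal monotone. If $n\le 2$, the sum rule holds almost everywhere, up to closure. For any $n$, if the two derivatives are linear and one map is a convex subdifferential, the error in the sensitivity formula has rank at most $\lfloor (n-1)/2\rfloor$ at almost every parameter. This bound is attained.

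**Key words:** proto-differentiability, sum rule, generalized perturbation map, maximal monotone map, convex integration

## INTRODUCTION

In [1], following [2, 3], sum rules for contingent derivatives were applied to the generalized perturbation map
$$G(x,z):=\{y\mid z\in F(x,y)+K(y)\}. \tag{1}$$
The aim is to differentiate $G$ by solving the *linearized inclusion*, in which $F$ and $K$ are replaced by their derivatives. The classical results assume that one of the two maps is semi-differentiable [2–6]. In [1], one inclusion of the sum rule was obtained from proto-differentiability and metric subregularity, and the other from a transversality condition on TP-derivatives. Metric subregularity also underlies the calculus of [7].

Such conditions exclude degenerate points. One may hope that these points are rare, as they are in semialgebraic optimization [8]. The natural test is the monotone inclusion $z\in y+F(y)+K(y)$. When $F+K$ is maximal monotone, its solution is a Lipschitz function of $z$, hence differentiable almost everywhere. Does the linearized inclusion find this derivative for almost every $z$, at least when $F$ and $K$ are proto-differentiable everywhere?

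We show that the answer is yes in the plane and no from dimension three on.

- **Failure everywhere** (Theorem 3.1). Let $K$ be the normal cone map of an $m$-dimensional subspace of $\mathbb R^{2m+1}$. There are monotone maps $F$ with $C^1$ graphs, all having the same derivative along the subspace, for which $F+K$ reproduces an arbitrary Lipschitz, strongly monotone map. Thus the derivatives of the summands do not determine the derivative of the sum, or even its existence. The map $F$ can have any modulus of continuity weaker than Lipschitz.
- **What survives almost everywhere** (Theorems 3.2 and 3.3). The size of the error is controlled by the cone on which the transversality condition of [1] fails. For proto-differentiable maximal monotone maps with maximal monotone sum, the rule holds almost everywhere, up to closure, if $n\le2$ or if this cone is a line or contains no line. For linear derivatives and a convex subdifferential $K$, we find the largest possible rank of the error.

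The closest earlier work known to us concerns shadows of convex bodies. Kiselman [9] studied their smoothness, and Sedykh [10] found a $C^\infty$ convex hypersurface whose shadow has a boundary that is not twice differentiable. Under conjugacy, taking a shadow corresponds to adding the normal cone map of a subspace. So the loss of differentiability at an individual point was known. To our knowledge, failure of the formula at all points, the realization of arbitrary maps and the rank bound are new.

Our construction is a monotone counterpart of Whitney's example [11]. It uses the corrugations of Nash and Kuiper [12, 13], with the profiles used in [14]. Related non-rectifiable hypersurfaces appear in [15]. The positive results rest on a vector form of a Denjoy–Young–Saks argument [16, Chapter IX].

Section 2 collects definitions and standard facts. Section 3 contains the results, their proofs and two examples.

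## PRELIMINARIES

All spaces are Euclidean, and "almost every" refers to Lebesgue measure. We write $\operatorname{gr}(F)$ for the graph of a set-valued map $F$, $N_D$ for the normal cone map of a convex set $D$, and $\mathcal H^k$ for Hausdorff measure.

**Definition 2.1** ([4, 17]). Let $F:\mathbb R^n\to2^{\mathbb R^l}$ and $a\in F(y)$.

(i) The contingent derivative of $F$ at $(y,a)$ is given by
$$DF(y,a)(v):=\{\alpha\mid \exists t_i\to0^+,\ \exists(v_i,\alpha_i)\to(v,\alpha),\ a+t_i\alpha_i\in F(y+t_iv_i)\}.$$

(ii) $F$ is proto-differentiable at $(y,a)$ if the same sets are obtained when "$\exists t_i$" is replaced by "$\forall t_i$".

(iii) The derivative is *linear* if its graph is a subspace.

If $\operatorname{gr}(F)$ is a $C^1$ submanifold, then $F$ is proto-differentiable everywhere, and the graph of its derivative is the tangent space. The second-order derivatives of [1, 2] in the direction $(0,0)$ coincide with $DF$. Our counterexamples therefore apply to the second-order rules as well.

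**Remark 2.1.** We use the following facts on monotone maps of $\mathbb R^n$; see [17, Chapter 12].

(i) A monotone map $A$ is maximal if and only if $(I+A)^{-1}$ is defined everywhere. This resolvent is single-valued and nonexpansive on its domain. Maximal monotone maps have closed graphs and convex values.

(ii) A continuous monotone map $\mathbb R^n\to\mathbb R^n$ is maximal. If it is strongly monotone, it is a bijection with Lipschitz inverse.

(iii) The sum of two maximal monotone maps is maximal if the relative interiors of their domains meet.

(iv) Let $A$ be maximal monotone. The linear change of variables $(y,a)\mapsto(y+a,y)$ carries $\operatorname{gr}(A)$ onto the graph of its resolvent. Hence $A$ is proto-differentiable at $(y,a)$ exactly when the resolvent is directionally differentiable at $y+a$, and then $DA(y,a)$ is maximal monotone. If $DA(y,a)$ is linear, the resolvent is differentiable at $y+a$.

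**Definition 2.2.** The *index* $\kappa(\mathcal C)$ of a closed cone $\mathcal C\subseteq\mathbb R^l$ is the least $k\ge0$ such that some linear map $\pi:\mathbb R^l\to\mathbb R^k$ has no zero in $\mathcal C\setminus\{0\}$.

This condition on $\pi$ is open, so $\pi$ can be taken with rational entries. The index of a subspace is its dimension. A closed convex cone containing no line has index at most one.

**Definition 2.3.** A *rational half-space of dimension* $k\ge1$ is a set
$$P^+=\{t_1p_1+\dots+t_kp_k\mid t_1\ge0,\ t_2,\dots,t_k\in\mathbb R\},$$
where $p_1,\dots,p_k$ are linearly independent vectors with rational coordinates.

## MAIN RESULTS

We start from the first-order form of the sum rules in [1].

**Proposition 3.1** ([1], Corollary 3.1 and Proposition 3.3). *Let $F,K:\mathbb R^n\to2^{\mathbb R^l}$, $a\in F(y)$ and $b\in K(y)$.*

(i) *Suppose that $K$ is proto-differentiable at $(y,b)$ and that $(y_1,a_1,y_2,b_2)\mapsto y_1-y_2$ is metrically subregular at $(y,a,y,b)$ with respect to $\operatorname{gr}(F)\times\operatorname{gr}(K)$. Then, for all $v$,*
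$$DF(y,a)(v)+DK(y,b)(v)\subseteq D(F+K)(y,a+b)(v). \tag{2}$$

(ii) *If $D_{TP}F(y,a)(0)\cap(-D_{TP}K(y,b)(0))=\{0\}$, then the opposite inclusion holds.*

**Remark 3.1.** We refer to [1] for the definitions of these conditions, which are not used in our proofs. The TP-derivative contains the contingent derivative. So the condition in (ii) forces the cone
$$\mathcal C:=DF(y,a)(0)\cap\big(-DK(y,b)(0)\big) \tag{3}$$
to be $\{0\}$.

Can these conditions be dropped if we only want the sum rule at almost every point? To show that they cannot, we need immersions whose metrics tend to infinity uniformly, while consecutive derivatives stay a bounded distance apart.

**Lemma 3.1.** *Let $m\ge1$ and let $(\Lambda_j)_{j\ge1}$ be any real sequence. There are positive integers $\lambda_j\ge\Lambda_j$ with $\lambda_{j+1}\ge4\lambda_j$, and $C^\infty$ maps $w_j:\mathbb R^m\to\mathbb R^{m+1}$ with $w_0(q)=(q,0)$, such that, everywhere on $\mathbb R^m$,*
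$$|w_j-w_{j-1}|\le \frac2{\lambda_j},\qquad \|\nabla w_j-\nabla w_{j-1}\|\le2,\qquad\|\nabla^2w_j\|\le2\lambda_j\qquad(j\ge1), \tag{4}$$
$$|\nabla w_j\,u|^2\ge\frac{j+1}{2m}\,|u|^2\qquad(j\ge0,\ u\in\mathbb R^m). \tag{5}$$

*Proof.* Let $e_1,e_2,\dots$ run cyclically through the standard basis of $\mathbb R^m$, and put $g_j:=\nabla w_j^T\nabla w_j$. We arrange by induction that $\nabla w_j$ is $2\pi$-periodic in each variable and that
$$g_j\ge\Big(\frac12+2^{-j-1}\Big)I+\frac12\sum_{i=1}^je_ie_i^T. \tag{6}$$
This holds for $j=0$. It implies (5), because $1+\lfloor j/m\rfloor\ge(j+1)/m$.

Suppose that $w:=w_{j-1}$ has been constructed, and put $e:=e_j$. Let $\nu$ be the normalized cross product of the columns of $\nabla w$, and let $\tau:=\nabla w\,g_{j-1}^{-1}e$. These fields are smooth and periodic, and
$$\nabla w^T\nu=0,\qquad\nabla w^T\tau=e,\qquad\langle\nu,\tau\rangle=0,\qquad|\nu|=1,\qquad|\tau|^2\le2.$$
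For a positive integer $\lambda$, put $\theta:=\lambda\langle e,q\rangle$ and
$$w_j:=w+\frac1\lambda\Big(\nu\sin\theta-\frac18\tau\sin2\theta\Big).$$
Uniformly as $\lambda\to\infty$, we have
$$\nabla w_j=\nabla w+be^T+O(1/\lambda),\qquad b:=\nu\cos\theta-\tfrac14\tau\cos2\theta,$$
and $\|\nabla^2w_j\|\le\lambda\sqrt{3/2}+O(1)$. Since $|b|^2\le9/8$, the estimates (4) hold for large $\lambda$. Moreover,
$$g_j=g_{j-1}+\big(|b|^2-\tfrac12\cos2\theta\big)ee^T+O(1/\lambda),$$
and $|b|^2-\frac12\cos2\theta\ge\cos^2\theta-\frac12\cos2\theta=\frac12$. Thus (6) also holds for large $\lambda$. We take for $\lambda_j$ any sufficiently large integer. ∎

In the next theorem, $\mathbb R^{2m+1}=\mathbb R^m\times\mathbb R^{m+1}$ and $H:=\mathbb R^m\times\{0\}$. We write $\Pi$ for the orthogonal projection onto $H$. Note that $\operatorname{gr}(N_H)=H\times H^\perp$.

**Theorem 3.1.** *Let $M:\mathbb R^m\to\mathbb R^m$ be Lipschitz and strongly monotone. Let $\omega:(0,\infty)\to(0,\infty)$ satisfy $\omega(t)/t\to\infty$ as $t\to0^+$. Then there is a continuous maximal monotone map $F:\mathbb R^{2m+1}\to\mathbb R^{2m+1}$, of class $C^\infty$ outside $H$, with the following properties.*

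(i) *$\Pi F(\xi,0)=(M(\xi),0)$ for all $\xi\in\mathbb R^m$.*

(ii) *$\operatorname{gr}(F)$ is a $C^1$ submanifold, and $DF(y,F(y))=N_H$ for every $y\in H$.*

(iii) *If $M=\nabla g$, then $F=\nabla f$ for a convex $C^1$ function $f$ with $f(\cdot,0)=g$.*

(iv) *There is a constant $C$ such that $|F(y)-F(y')|\le C\omega(|y-y'|)$ whenever $|y-y'|>0$ is small enough.*

*Proof.* We first construct a strongly monotone map $\Phi$, and then obtain $F$ by inverting $\Phi$ in its first variable.

The map $Q:=M^{-1}$ is Lipschitz and strongly monotone. Let $\mu>0$ be its constant of strong monotonicity. Take $\lambda_j,w_j$ from Lemma 3.1, and put
$$\delta:=\mu/12,\qquad r_j:=\delta/\lambda_j.$$
We choose the numbers $\Lambda_j$ so that $\omega(t)\ge(j+1)^2t$ for $0<t\le r_j$. By (4), the maps $w_j$ converge uniformly to a continuous map $W$, and $\|\nabla w_j\|\le2j+1$.

Define $j(r):=0$ for $r\ge r_1$, and $j(r):=j$ for $r_{j+1}\le r<r_j$. Since $r_i\le4^{j(r)+1-i}r$ for $i>j(r)$, we get
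$$\int_0^r(j(t)+1)^\alpha\,dt\le C\,r\,(j(r)+1)^\alpha\qquad(0\le\alpha\le2). \tag{7}$$
Here and below, $C$ denotes constants that do not depend on $j$ or on the point considered.

**Step 1. Three ingredients.** Fix a $C^\infty$ vector field $\sigma$ on $\mathbb R^{m+1}$, supported in the open unit ball, with $|\sigma|\le1$ and $\sigma(s)=s$ for $|s|\le1/2$. Define the continuous function
$$S(q,s):=\langle w_0(q),s\rangle+\sum_{j\ge1}r_j\big\langle w_j(q)-w_{j-1}(q),\ \sigma(s/r_j)\big\rangle.$$
It is smooth for $s\ne0$ and vanishes for $s=0$. Near a point with $j(|s|)=0$, it equals $\langle w_0(q),s\rangle$. Near a point with $j(|s|)=j\ge1$, it equals
$$\langle w_{j-1}(q),s\rangle+r_j\langle w_j(q)-w_{j-1}(q),\sigma(s/r_j)\rangle.$$
Hence (4) gives, with $j=j(|s|)$,
$$\|\nabla^2_{qq}S\|\le6\delta=\frac\mu2,\qquad\|\nabla_q(\nabla_sS)-\nabla w_j\|\le C,\qquad\|\nabla^2_{ss}S\|\le \frac{2}{\delta}\|\nabla^2\sigma\|_\infty. \tag{8}$$
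For $j\ge1$, we also have $|\nabla_qS|\le(2j+1)r_j$ and $|\nabla_sS-w_{j-1}|\le C/\lambda_j$. So $\nabla S$ extends continuously to $s=0$, with the value $(0,W(q))$.

The second ingredient is a smoothing of $Q$. Let $\eta$ be an even, compactly supported, $C^\infty$ probability density on $\mathbb R^m$. Put
$$Q_1(q,s):=\int Q(q+|s|\zeta)\,\eta(\zeta)\,d\zeta,\qquad h(q,r):=\int\langle Q(q+r\zeta),\zeta\rangle\,\eta(\zeta)\,d\zeta.$$
Let $Q_2(q,s):=h(q,|s|)\,s/|s|$ for $s\neq0$, and $Q_2(q,0):=0$. The function $h$ is Lipschitz and $h(q,0)=0$. Therefore $Q_1$ and $Q_2$ are continuous, and for $s\neq0$ they are smooth with bounded first derivatives. Moreover, $\langle\nabla_qQ_1\,u,u\rangle\ge\mu|u|^2$.

The third ingredient depends on a number $\beta>0$, to be fixed in Step 2. Choose a smooth nonincreasing function $\gamma$ on $(0,\infty)$, constant on $[r_1,\infty)$, with $\gamma(r_j)=\beta\sqrt{j+1}$ for $j\ge1$. Put
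$$\Psi(s):=\int_0^{|s|}\!\!\int_0^t\gamma(r)\,dr\,dt.$$
Then $\Psi$ is of class $C^1$ and $\nabla\Psi(0)=0$. For $r=|s|>0$, the eigenvalues of $\nabla^2\Psi(s)$ are $\gamma(r)$ and $r^{-1}\int_0^r\gamma$. By (7),
$$\beta\sqrt{j+1}\,I\le\nabla^2\Psi(s)\le C\beta\sqrt{j+1}\,I,\qquad j=j(|s|). \tag{9}$$

**Step 2. A strongly monotone map.** Define
$$\Phi=(\Phi_1,\Phi_2):=\big(Q_1-\nabla_qS,\ \ \nabla_sS+\nabla\Psi-Q_2\big).$$
This map is continuous on $\mathbb R^{2m+1}$ and smooth outside $H$, and
$$\Phi(q,0)=(Q(q),W(q)). \tag{10}$$
By (8), at a point with $j(|s|)=j$ its Jacobian has the form
$$\nabla\Phi=\begin{pmatrix}A&-\nabla w_j^T+E_{12}\\ \nabla w_j+E_{21}&\nabla^2\Psi+E_{22}\end{pmatrix},\qquad\langle Au,u\rangle\ge\frac\mu2|u|^2. \tag{11}$$
The norms of $E_{12},E_{21},E_{22}$ are bounded by a constant $C_1$ that is independent of $j$ and $\beta$.

Fix $\beta\ge2C_1+8C_1^2/\mu$. The terms containing $\nabla w_j$ cancel in the quadratic form of (11). Thus, for all $(u,v)$,
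$$\big\langle\nabla\Phi\,(u,v),(u,v)\big\rangle\ge\frac\mu2|u|^2-2C_1|u||v|+\big(\beta\sqrt{j+1}-C_1\big)|v|^2\ge\frac\mu4|u|^2+\frac\beta2\sqrt{j+1}\,|v|^2. \tag{12}$$
Since $H$ has codimension at least two, the segments that miss $H$ are dense among all segments. Integrating (12) along them and using continuity, we see that $\Phi$ is strongly monotone on $\mathbb R^{2m+1}$.

By Remark 2.1(ii), $\Phi$ has a Lipschitz inverse $R$. By the inverse function theorem, $R$ is smooth outside the closed set
$$Z:=\Phi(H)=\{(\xi,W(M(\xi)))\mid\xi\in\mathbb R^m\}.$$

**Step 3. The inverse $R$ is of class $C^1$, and $\nabla R=0$ on $Z$.** Suppose that $|\nabla\Phi(q,s)(u,v)|\le1$, where $j(|s|)=j$. The left side of (12) is then at most $|u|+|v|$. Hence
$$|u|\le C,\qquad|v|\le C(j+1)^{-1/4}.$$
The second row of (11), together with (5) and (9), now gives
$$\sqrt{\tfrac{j+1}{2m}}\;|u|\le|\nabla w_j\,u|\le1+C_1|u|+C\sqrt{j+1}\,|v|\le C(j+1)^{1/4}.$$
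Thus $|u|\le C(j+1)^{-1/4}$ as well, and we have proved that
$$\|\nabla R(\Phi(q,s))\|\le C\,(j(|s|)+1)^{-1/4}\qquad(s\neq0).$$
When $\Phi(q,s)$ approaches a point of $Z$, we have $s\to0$, so the right side tends to zero. Therefore $\nabla R$, extended by zero on $Z$, is continuous.

The set $Z$ is the graph of a continuous map, so it has measure zero. A Lipschitz map whose derivative agrees almost everywhere with a continuous function is of class $C^1$. This proves the claim.

**Step 4. The map $F$.** For each $s$, the map $\Phi_1(\cdot,s)$ is continuous and strongly monotone, with a constant independent of $s$. Hence the equation $\Phi_1(q,s)=\xi$ has a unique solution $q=q(\xi,s)$, which is continuous in $(\xi,s)$. It is smooth for $s\ne0$ by the implicit function theorem. Define
$$F(\xi,s):=\big(q(\xi,s),\ \Phi_2(q(\xi,s),s)\big).$$
Equivalently,
$$(q,w)=F(\xi,s)\iff(\xi,w)=\Phi(q,s)\iff(q,s)=R(\xi,w). \tag{13}$$
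The monotonicity of $F$ and that of $\Phi$ are expressed by the same inequality,
$$\langle\xi-\xi',q-q'\rangle+\langle s-s',w-w'\rangle\ge0.$$
So $F$ is monotone, and it is maximal because it is continuous.

By (10), $F(\xi,0)=(M(\xi),W(M(\xi)))$, which is (i). By (13) and Step 3, $\operatorname{gr}(F)$ is a $C^1$ submanifold. At points with $s=0$, its tangent space is given by $dq=0$ and $ds=0$, so it equals $H\times H^\perp$. This is (ii).

Suppose that $M=\nabla g$. Then $Q=\nabla g^*$, where $g^*$ is the convex conjugate of $g$. The continuous function
$$\Theta(q,s):=\int g^*(q+|s|\zeta)\,\eta(\zeta)\,d\zeta-S(q,s)-\Psi(s)$$
has gradient $(\Phi_1,-\Phi_2)$ for $s\ne0$. Put
$$f(\xi,s):=\langle q(\xi,s),\xi\rangle-\Theta(q(\xi,s),s).$$
The chain rule gives $\nabla f=F$ outside $H$. Since $f$ and $F$ are continuous, $f$ is of class $C^1$ with $\nabla f=F$ everywhere, and hence convex. Also $f(\xi,0)=\langle M(\xi),\xi\rangle-g^*(M(\xi))=g(\xi)$. This is (iii).

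It remains to prove (iv). By (9), (11) and $\|\nabla w_j\|\le2j+1$, we have
$$\|\nabla F(\xi,s)\|\le C(j(|s|)+1)^2\qquad(s\ne0).$$
Let $y=(\xi,s)$ and $0<t:=|y-y'|<r_1$. Choose a unit vector $e$ with $s=|s|e$. Join $y$ to $y'$ by the polygonal path through $y+2t(0,e)$ and $y'+2t(0,e)$.

The middle segment stays at distance at least $t$ from $H$. On each of the other two segments, parametrized by arc length $\rho$, the distance from $H$ is at least $|\rho-\rho_0|$ for some $\rho_0$. Since $j(\cdot)$ is nonincreasing, (7) yields
$$|F(y)-F(y')|\le C\,t\,(j(t)+1)^2\le C\omega(t).\qquad∎$$

**Remark 3.2.** A locally Lipschitz, proto-differentiable, single-valued map is semi-differentiable. For such a map the sum rule holds with every $K$ [1, Proposition 3.2]. So the assumption on $\omega$ cannot be omitted.

**Corollary 3.1.** *Let $F$ be as in Theorem 3.1 and let $K:=N_H$. Then $F$ and $K$ have $C^1$ graphs, and $F$, $K$ and $F+K$ are maximal monotone.*

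(i) *For every $y\in H$, every $b\in K(y)$ and every $v\in H\setminus\{0\}$, the two sides of (2), with $a=F(y)$, are nonempty and disjoint.*

(ii) *For $m=1$, the map $M$ can be chosen so that $F+K$ fails to be proto-differentiable on a residual subset of its graph.*

*Proof.* The sum is maximal by Remark 2.1(iii), and
$$(F+K)(\xi,0)=\{M(\xi)\}\times\mathbb R^{m+1}.$$

(i) Let $y=(\xi,0)$ and $v=(u,0)$. The left side of (2) is $\{0\}\times\mathbb R^{m+1}$. The right side is $DM(\xi,M(\xi))(u)\times\mathbb R^{m+1}$. The set $DM(\xi,M(\xi))(u)$ is nonempty because $M$ is Lipschitz. It does not contain $0$ because $M$ is strongly monotone.

(ii) Take a measurable set $E\subseteq\mathbb R$ such that $E$ and its complement both meet every interval in positive measure. Put $M(\xi):=\xi+\int_0^\xi1_E$. For each $i\ge1$, consider the points $\xi$ at which some right difference quotient of $M$, with step less than $1/i$, exceeds $2-1/i$. They form an open set, which is dense by the Lebesgue density theorem. The same is true for quotients below $1+1/i$.

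Hence $M$ has no right derivative on a residual set of points $\xi$. At these points $M$ is not proto-differentiable, and so neither is $F+K$ at the corresponding points of its graph. ∎

In particular, the metric subregularity assumed in Proposition 3.1(i) fails at every point of this example. The theorem also has a dual form, which concerns only $C^2$ functions.

**Corollary 3.2.** *Let $\psi:\mathbb R^m\to\mathbb R$ be strongly convex with an $\ell$-Lipschitz gradient, and let $\Lambda>\ell$. There is a strictly convex function $\phi\in C^2(\mathbb R^m\times\mathbb R^{m+1})$ such that*
$$\psi(p)=\min_w\phi(p,w)\quad\text{for all }p,\qquad\nabla^2\phi=\begin{pmatrix}\Lambda I&0\\0&0\end{pmatrix}\quad\text{at every minimizer.}$$

*Proof.* The function $g:=\psi^*-|\cdot|^2/(2\Lambda)$ has a Lipschitz, strongly monotone gradient. Take $f$ and $F=\nabla f$ from Theorem 3.1, and put
$$\phi:=\big(f+|\cdot|^2/(2\Lambda)\big)^*.$$
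Then $\nabla\phi=(F+\Lambda^{-1}I)^{-1}$ is injective, so $\phi$ is strictly convex.

The tangent spaces of $\operatorname{gr}(F)$ are monotone subspaces. Hence $(y,a)\mapsto a+y/\Lambda$ is a $C^1$ diffeomorphism of $\operatorname{gr}(F)$ onto $\mathbb R^{2m+1}$, and $\nabla\phi$ is of class $C^1$.

The equation $\nabla_w\phi(p,w)=0$ means that $(p,w)=(F+\Lambda^{-1}I)(\xi,0)$ for some $\xi$. For each $p$, this determines $\xi=\nabla\psi(p)$ and then $w$. At this point,
$$\phi(p,w)=\langle p,\xi\rangle-\psi^*(\xi)=\psi(p),\qquad \nabla^2\phi(p,w)=(N_H+\Lambda^{-1}I)^{-1}=\Lambda\Pi.\qquad∎$$

Thus the usual formula for the Hessian of a marginal function, the generalized Schur complement of $\nabla^2\phi$, gives $\Lambda I$ at every $p$. The true Hessian is at most $\ell I$ wherever it exists.

We now ask how much of the sum rule remains true almost everywhere. The following lemma supplies the answer.

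**Lemma 3.2.** *Let $\mathcal M\subseteq\mathbb R^d\times\mathbb R^l$ be closed. For almost every $z\in\mathbb R^d$, the following holds for every $a$ with $(z,a)\in\mathcal M$, every rational half-space $P^+\subseteq\mathbb R^d$ of dimension $k\geq 1$, and every rational linear map $\pi:\mathbb R^l\to\mathbb R^k$. There is a sequence $(z_i,a_i)\to(z,a)$ in $\mathcal M$, with $z_i-z\in P^+\setminus\{0\}$, such that either*

(A) $|a_i-a|=O(|z_i-z|)$, *or*

(B) $|z_i-z|+|\pi(a_i-a)|=o(|a_i-a|)$.

*Proof.* There are countably many pairs $(P^+,\pi)$, so we may fix one. Let $P$ be the span of $P^+$. For positive integers $c,i,j$, let $B(c,i,j)$ be the set of $(z,a)\in\mathcal M$ such that
$$|a'-a|\le c\,|\pi(a'-a)|,\qquad|z'-z|\le i^{-1}|\pi(a'-a)| \tag{14}$$
for all $(z',a')\in\mathcal M$ satisfying $z'-z\in P^+\setminus\{0\}$ and $|(z',a')-(z,a)|<1/j$. The complement of this set in $\mathcal M$ is the projection of a $\sigma$-compact set. Hence
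$$B_c:=\bigcap_i\bigcup_jB(c,i,j)$$
is a Borel set.

Suppose that no sequence of type (A) or (B) exists at $(z,a)$. Along every admissible sequence we then have $|z'-z|/|a'-a|\to0$, while $|\pi(a'-a)|/|a'-a|$ stays away from zero. So $(z,a)\in B_c$ for some $c$.

It therefore suffices to prove that the projection of $B_c$ to $\mathbb R^d$ has measure zero. This projection is analytic, hence measurable. By Fubini's theorem, it is enough to show that its intersection $X$ with any translate of $P$ satisfies $\mathcal H^k(X)=0$.

For each $z\in X$, choose $a(z)$ with $(z,a(z))\in B_c$. Split $X$ into countably many sets $E$ such that, for some $j$, the graph of $a|_E$ lies in $B(c,1,j)$ and has diameter less than $1/j$. For distinct $z,z'\in E$, one of the vectors $\pm(z'-z)$ belongs to $P^+$. With $h(z):=\pi a(z)$, we get from (14)
$$|z'-z|+|a(z')-a(z)|\le(1+c)\,|h(z')-h(z)|. \tag{15}$$
Thus $h$ is injective on $E$, and $h(E)$ is a bounded subset of $\mathbb R^k$.

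Fix $i$. The set $E$ is the increasing union of the sets
$$E_{j'}:=\{z\in E\mid(z,a(z))\in B(c,i,j')\}.$$
By (14) and (15), the map $h^{-1}$ is $i^{-1}$-Lipschitz on each subset of $h(E_{j'})$ of diameter less than $1/((1+c)j')$. Hence
$$\mathcal H^k(E_{j'})\le i^{-k}\,\mathcal H^k(h(E)).$$
Letting $j'\to\infty$ and then $i\to\infty$, we obtain $\mathcal H^k(E)=0$. ∎

The next result requires neither monotonicity nor proto-differentiability. A closed constraint $y\in D$, as in [1], can be included in $K$.

**Theorem 3.2.** *Let $F:\mathbb R^d\times\mathbb R^n\to2^{\mathbb R^l}$ and $K:\mathbb R^n\to2^{\mathbb R^l}$ have closed graphs, and let $G$ be given by (1). For almost every $(x,z)$, the following holds for every $y\in G(x,z)$ with $DG(x,z,y)(0,0)=\{0\}$, and for every decomposition $z=a+b$ with $a\in F(x,y)$ and $b\in K(y)$.*

*Put $\mathcal C:=DF(x,y,a)(0,0)\cap(-DK(y,b)(0))$. Let $\mathcal E$ be the cone of directions $(u,p)$ for which some $v\in DG(x,z,y)(u,p)$ solves the linearized inclusion*
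$$p\in DF(x,y,a)(u,v)+DK(y,b)(v).$$
*Then $\mathcal E$ contains a nonzero vector of every rational half-space of dimension $k:=\max\{1,\kappa(\mathcal C)\}$. In particular, $\mathcal E$ is dense if $\kappa(\mathcal C)\le1$.*

*Proof.* Apply Lemma 3.2 to the closed set
$$\mathcal M:=\{((x,z),(y,a))\mid a\in F(x,y),\ z-a\in K(y)\}.$$
Choose a rational linear map $\pi:\mathbb R^l\to\mathbb R^k$ with no zero in $\mathcal C\setminus\{0\}$, and let it act on the component $a$ of $(y,a)$. Given a rational half-space $P^+$ of dimension $k$, the lemma provides a sequence $(x_i,z_i,y_i,a_i)$.

Suppose that this sequence is of type (B). Divide its increments by $|(y_i-y,a_i-a)|$. A subsequence converges to a vector $(0,0,v,\alpha)$ with $|(v,\alpha)|=1$ and $\pi\alpha=0$. Here $v\in DG(x,z,y)(0,0)$, so $v=0$. Consequently $\alpha\in\mathcal C\setminus\{0\}$, which contradicts the choice of $\pi$.

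So the sequence is of type (A). Divide its increments by $|(x_i-x,z_i-z)|$. A subsequence converges to a vector $(u,p,v,\alpha)$, where $(u,p)$ is a unit vector of $P^+$, and
$$v\in DG(x,z,y)(u,p),\qquad\alpha\in DF(x,y,a)(u,v),\qquad p-\alpha\in DK(y,b)(v).$$
Thus $(u,p)\in\mathcal E$. For $k=1$, the rational half-spaces are the rational rays, which gives the last assertion. ∎

For monotone maps, this yields the counterpart of Theorem 3.1.

**Theorem 3.3.** *Let $F$, $K$ and $F+K$ be maximal monotone maps on $\mathbb R^n$, and let $G:=(I+F+K)^{-1}$. For almost every $z$, the map $G$ is differentiable at $z$ and the following assertions hold. In them $y:=G(z)$, the decomposition $z=y+a+b$ with $a\in F(y)$ and $b\in K(y)$ is arbitrary, $\Sigma:=DF(y,a)+DK(y,b)$, and $\mathcal C$ is the cone (3).*

(i) *Suppose that $F$ and $K$ are proto-differentiable at $(y,a)$ and $(y,b)$, respectively. If $n\le2$, or $\mathcal C$ is a line, or $\mathcal C$ contains no line, then*
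$$\operatorname{cl}\operatorname{gr}(\Sigma)=\operatorname{gr}\big(D(F+K)(y,a+b)\big). \tag{16}$$
*The linearized inclusion $p\in v+\Sigma(v)$ is then solvable for a dense set of $p$, and its only possible solution is $v=\nabla G(z)p$.*

(ii) *Suppose that $DF(y,a)$ and $DK(y,b)$ are linear, and put $k:=\dim\mathcal C$. Then $L:=(I+\Sigma)^{-1}$ is a linear map on $\mathbb R^n$, and*
$$\operatorname{rank}(L-\nabla G(z))\le\max\{k-1,0\}.$$
*If, in addition, $K$ is the subdifferential of a proper lower semicontinuous convex function, then this rank is also at most $n-k$. In that case it is at most $\lfloor(n-1)/2\rfloor$.*

*Proof.* The map $G$ is Lipschitz. We discard three null sets of parameters:

- the points where $G$ is not differentiable;
- the exceptional set of Theorem 3.2 for the maps $I+F$ and $K$, with no variable $x$;
- the exceptional set of Lemma 3.2 for the closed set $\mathcal M:=\{(z,a)\mid a\in F(G(z)),\ z-G(z)-a\in K(G(z))\}$.

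Fix a remaining $z$ and put $B:=\nabla G(z)$. The cone in Theorem 3.2 is
$$\mathcal E=\{p\mid p\in Bp+\Sigma(Bp)\}.$$
Let $z'=y'+a'+b'$ be a decomposition of another parameter. Then
$$|y'-y|^2+\langle a'-a,y'-y\rangle+\langle b'-b,y'-y\rangle=\langle z'-z,y'-y\rangle,$$
and the three terms on the left are nonnegative. Since $G$ is nonexpansive, it follows that
$$0\le\langle a'-a,y'-y\rangle\le|z'-z|^2,\qquad0\le\langle b'-b,y'-y\rangle\le|z'-z|^2. \tag{17}$$

(i) By Remark 2.1, $\Sigma$ is monotone and $\mathcal C$ is a closed convex cone. We claim that $\mathcal E$ is dense. If $\mathcal C$ is a line or contains no line, this follows from Theorem 3.2. In the remaining case, $n=2$ and $\mathcal C$ spans $\mathbb R^2$.

If $B=0$, then $\Sigma(0)\supseteq\mathcal C-\mathcal C=\mathbb R^2$, so $\mathcal E=\mathbb R^2$.

If $B\neq0$, take any rational $p$ with $Bp\ne0$. Let $\pi$ be a coordinate functional that does not vanish identically on the line $(Bp)^\perp$. Lemma 3.2 gives points $(z+t_ip,a_i)\in\mathcal M$ with $t_i\to0^+$ and $a_i\to a$.

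In case (B), let $\nu$ be a cluster point of $(a_i-a)/|a_i-a|$. Dividing the first estimate in (17) by $t_i|a_i-a|$, we get $\langle\nu,Bp\rangle=0$. Also $\pi\nu=0$, which is impossible for a unit vector $\nu$. So case (A) occurs. A cluster point $\alpha$ of $(a_i-a)/t_i$ satisfies
$$\alpha\in DF(y,a)(Bp),\qquad p-Bp-\alpha\in DK(y,b)(Bp).$$
Hence $p\in\mathcal E$, and the claim follows.

The map $(I+\Sigma)^{-1}$ is single-valued and nonexpansive on its domain, and it agrees with $B$ on the dense set $\mathcal E$. So it agrees with $B$ on its whole domain. The change of variables in Remark 2.1(iv) carries $\operatorname{gr}(\Sigma)$ onto the graph of this map, and it carries the right side of (16) onto $\operatorname{gr}(B)$. This proves (i).

(ii) By Remark 2.1(iv), both derivatives are maximal monotone. Their domains are subspaces, so $\Sigma$ is maximal monotone by Remark 2.1(iii). Thus $L$ is a linear map on $\mathbb R^n$, and $\mathcal E=\ker(L-B)$.

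If $k\le1$, then $\mathcal E$ is dense by Theorem 3.2, so $L=B$. Let $k\ge2$, and suppose that $\mathcal E$ has codimension at least $k$. The linearly independent $k$-tuples whose span meets $\mathcal E$ only at $0$ then form a nonempty open set. This set contains a rational tuple, contrary to Theorem 3.2. Hence $\operatorname{rank}(L-B)\le k-1$.

Now let $K$ be a convex subdifferential. We show that the ranges of $L$ and $B$ are orthogonal to every $\nu\in\mathcal C$. Note that $\mathbb R\nu\subseteq DK(y,b)(0)$.

If $v$ is in the range of $L$, there is some $c\in DK(y,b)(v)$. Monotonicity gives $\langle c-t\nu,v\rangle\ge0$ for all real $t$. Hence $\langle\nu,v\rangle=0$.

For $B$, choose $t_i\to0^+$ and $b_i\in K(y_i)$ with
$$y_i=y+o(t_i),\qquad b_i=b+t_i\nu+o(t_i).$$
Fix $p$, and take decompositions $z+t_ip=y_i'+a_i'+b_i'$. Apply the cyclic monotonicity of $K$ to the points $(y,b)$, $(y_i,b_i)$, $(y_i',b_i')$. Together with (17), this gives
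$$\langle b_i-b,\ y_i'-y_i\rangle\le\langle b_i'-b,\ y_i'-y\rangle\le t_i^2|p|^2.$$
Dividing by $t_i^2$ and passing to the limit, we obtain $\langle\nu,Bp\rangle\le|p|^2$ for all $p$. Replacing $p$ by $\pm\varepsilon p$ and letting $\varepsilon\to0^+$ shows that $\langle\nu,Bp\rangle=0$.

Therefore $\operatorname{rank}(L-B)\le n-k$. For $k\geq1$, adding the two bounds gives $2\operatorname{rank}(L-B)\le n-1$. For $k=0$, the rank is zero. ∎

The first example shows that the bounds in (ii) are attained at every parameter.

**Example 3.1.** Take $M=I$ in Theorem 3.1, and $K=N_H$. Both $F$ and $K$ are convex subdifferentials with $C^1$ graphs. For every $z\in\mathbb R^{2m+1}$,
$$G(z)=\tfrac12\Pi z,\qquad L=\Pi,\qquad\mathcal C=H^\perp.$$
So the solution map is linear and the linearized inclusion is uniquely solvable, but it always returns twice the true derivative. The error has rank $m$, and $k=m+1$.

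More generally, let $1\le k\le n$, and suppose that $m:=\min\{k-1,n-k\}\ge1$. Append to this example $k-m-1$ coordinates on which $F=K=N_{\{0\}}$, and $n-k-m$ coordinates on which $F=K=0$. The resulting maps on $\mathbb R^n$ have $\dim\mathcal C=k$ and an error of rank $\min\{k-1,n-k\}$ at every $z$. For $n\ge3$, the choice $k=\lceil(n+1)/2\rceil$ gives the rank $\lfloor(n-1)/2\rfloor$.

The dimension $2m+1$ in Theorem 3.1 is also optimal. Suppose that a continuous monotone map on $\mathbb R^n$ has properties (i) and (ii) of that theorem, with $M=I$ and $\dim H=m$. Then the error has rank $m$ everywhere, and $k=n-m$. Theorem 3.3(ii) forces $m\le n-m-1$.

The second example shows that the failure also occurs for constraint sets with nonempty interior.

**Example 3.2.** Let $m=1$ and $M=I$, and consider the mixed complementarity problem
$$z\in y+F(y)+N_D(y),\qquad D:=\mathbb R\times\mathbb R^2_+.$$
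Let $W$ be the map from the proof of Theorem 3.1. Consider the nonempty open set of parameters $z=(z_1,z'')$ such that $z''<W(z_1/2)$ componentwise. For these parameters,
$$y=(z_1/2,0,0),\qquad b=(0,\ z''-W(z_1/2)),$$
and $b$ lies in the relative interior of $N_D(y)$. The graphs of $N_D$ and $N_H$ coincide near $(y,b)$. Hence the linearized inclusion again returns twice the true derivative, on the whole open set.

If $D$ is a half-space instead, then $\mathcal C$ lies in a line. By Theorem 3.3(i), the rule (16) then holds for almost every $z$, for every continuous monotone map $F$ that is proto-differentiable everywhere.

## CONCLUSION

From dimension three on, the qualification conditions in the sum rule cannot be removed by discarding a null set of parameters. This remains true when one map is the normal cone map of a subspace and the other is the gradient of a convex function with a $C^1$ graph. For proto-differentiable maximal monotone maps with maximal monotone sum, the rule does hold almost everywhere, up to closure, in the plane and wherever the cone (3) is a line or contains no line. For linear derivatives and a convex subdifferential $K$, the largest rank of the error on a set of positive measure is exactly $\lfloor(n-1)/2\rfloor$.

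Two questions are left open. We do not know whether the bound $n-k$ in Theorem 3.3(ii) holds when neither map is a subdifferential. We also have not determined how much smoothness of the graphs beyond $C^1$ restores the sum rule almost everywhere.
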